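# A Deterministic Equivalent for Learned Features at Every Polynomial Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** One large gradient step on the first layer of a two-layer network changes both the spectrum of its features and its test error. Dandi et al. described these changes by a deterministic equivalent, assuming that the sample size $n$ and the width $p$ are proportional to the dimension $d$ and that the second layer is initialized from finitely many values. We remove both restrictions. Our equivalent holds for $n\asymp p\asymp d^{\,\ell}$ with any real $\ell\ge1$, for Gaussian or arbitrary bounded initialization, for every Lipschitz activation (including ReLU), and for multi-index targets. Its order parameters are two functions of one real variable. It gives the limiting spectrum and an asymptotically exact test error. For smooth odd activations and large first batches, we compute the dimension-free limit of this error and determine which targets are learned at each power of $d$.

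## 1 Introduction

Neural networks can outperform kernel methods because training reshapes their hidden representation. The simplest case where this effect can be computed is a two-layer network whose first layer takes one large gradient step. There, Dandi et al. [1] obtained a deterministic equivalent of the feature covariance for $n\asymp p\asymp d$. In that regime the network is effectively linear in all directions but one. This paper gives the exact description at all higher polynomial orders.

**Models —** We study
$$f_{\rm NN}(x;W,a)=\frac1{\sqrt p}\sum_{j=1}^p a_j\sigma(w_j\cdot x).$$
With $W$ frozen at initialization, this is the random features model. At $n\asymp p\asymp d^\ell$ with $\ell$ an integer, it fits the components of the target of degree below $\ell$, fits degree $\ell$ partially, and treats the rest as noise [8, 9, 10].

**Gradient descent —** Ba et al. [2] showed that one step adds an approximately rank-one spike to $W$. Moniri et al. [4] analysed submaximal learning rates. At the maximal rate $\eta\asymp p$, Cui et al. [5] computed the test error by the replica method. The work [1] gave a random matrix treatment for odd smooth activations and single-index targets, and left continuous second-layer initializations open. All of these results assume $n\asymp p\asymp d$. For polynomial scalings, [3] conjectured that the directions orthogonal to the learned ones remain as hard as they are for kernels.

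**Summary of main results —**

- We prove a deterministic equivalent for the trained features at every polynomial scaling $n\asymp p$ (Theorem 4.3). The first batch needs only $d^{1+\epsilon}$ samples, however large $n$ and $p$ are.
- We obtain the limiting spectrum from a functional fixed-point equation (Theorem 4.5). Its case $\ell=1$ answers the question on continuous initializations raised in [1].
- We give the test error in the same generality (Theorem 4.6), and its dimension-free limit under further assumptions (Theorem 4.8).
- Under those assumptions we identify the learnable targets (Corollary 5.1). This confirms the picture of [3] for one step.

### Further related works

**Fixed feature methods –** Polynomial scalings are understood for kernel matrices [11, 12] and for untrained random features [9, 10, 14]. The work [13] shows that Gaussian equivalence can fail at quadratic scaling. After a maximal step the weights are no longer isotropic, and the scalar order parameters of these theories become functions.

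**Feature learning –** Recent extensions of the one-step theory treat a second submaximal step [6] and polynomial approximations of the trained features on anisotropic data [7]. Both keep the width proportional to $d$. We take from [1, 3, 5] the conditioning on the spike direction and the shifted Hermite coefficients.

**Deterministic equivalents –** Leave-one-out proofs for sample covariance matrices appear in [15, 16], and [20] proves a local law. We use several other known devices: contraction arguments for Dyson equations [16, 17], linearization [8], differentiation of a convex perturbation [18], the leave-one-out formula for the test error [7, 19], and multilinear monomials in place of spherical harmonics [12].

## 2 Notations and Setting

Inputs are $x\sim\mathcal N(0,I_d)$. Labels are $y(x)=g(s)$ with $s=U^\top x$, where $U\in\mathbb R^{d\times r}$ has orthonormal columns and $r,g$ are fixed. Training uses independent batches $\mathcal D_0,\mathcal D_1$ of sizes $n_0,n$, as in [1].

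1. Starting from $W^0=(w_j)_{j\le p}$ and $a^0_j=u_j/\sqrt p$, take one gradient step on the square loss with rate $\eta=\tilde\eta p$:
$$w_j^1=w_j+\frac{\tilde\eta u_j}{n_0}\sum_{x\in\mathcal D_0}\big(y(x)-f_{\rm NN}(x;W^0,a^0)\big)\,\sigma'(w_j\cdot x)\,x .$$
2. Let $\hat a$ minimize $\sum_{x\in\mathcal D_1}(y(x)-f_{\rm NN}(x;W^1,a))^2+\lambda|a|^2$, with $\lambda>0$ fixed.

Let $X$ have the inputs of $\mathcal D_1$ as rows, and let $\Phi=\sigma(XW^{1\top})$. The generalization error is
$$\varepsilon_{\rm gen}=\mathbb E_{\mathcal D_1}\mathbb E_x\big(y(x)-f_{\rm NN}(x;W^1,\hat a)\big)^2 .$$
The next three assumptions are in force throughout.

**Assumption 2.1 (Initialization).** The $w_j$ are uniform on $\mathbb S^{d-1}$ and $u_j\sim\pi$, all independently. The law $\pi$ is fixed, and is either standard Gaussian or compactly supported.

**Assumption 2.2 (Polynomial regime).** We let $d\to\infty$ with $\tilde\eta$ fixed. For some constants $C,\epsilon>0$, we have $d/C\le p\le d^C$, $\alpha:=n/p\in[1/C,C]$ and $n_0\ge d^{1+\epsilon}$.

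**Assumption 2.3 (Activation and target).** The activation $\sigma$ is Lipschitz. The link $g$ is locally Lipschitz with a polynomially bounded gradient. Moreover $\mathbb Ey=0$ and $v_0:=\mathbb E[yx]\ne0$.

Let $Z\sim\mathcal N(0,1)$, $\sigma_0=\mathbb E\sigma(Z)$, $\sigma_1=\mathbb E\sigma'(Z)$ and $\sigma_2=\mathbb E[Z\sigma'(Z)]$. Set
$$v=\frac{v_0}{|v_0|},\quad \kappa=v\cdot x,\quad x_\perp=x-\kappa v,\quad b=\tilde\eta\sigma_1|v_0|,\quad \rho(u)=1-\tilde\eta\sigma_0\sigma_2(\mathbb Eu_1)\,u .$$
The function $\rho$ is bounded on $\operatorname{supp}\pi$.

## 3 Asymptotics of the First Gradient Step

A change of order $p^{-1/2}$ in the entries of $\Phi$ can move $\Phi/\sqrt p$ by order one in operator norm. For $p\gg d$, the corrections to the rank-one spike are larger than this. We therefore keep them, and remove only the interaction between neurons. Let $\bar u=p^{-1}\sum_ju_j$ and $\bar\sigma(x)=\mathbb E_w\sigma(w\cdot x)$, and define
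$$\Psi(w)=\frac1{n_0}\sum_{x\in\mathcal D_0}\big(y(x)-\bar u\,\bar\sigma(x)\big)\sigma'(w\cdot x)x,\qquad \hat w(u,w)=w+\tilde\eta u\Psi(w).$$
Let $\hat W$ have rows $\hat w(u_j,w_j)$.

**Lemma 3.1.**

(i) Write $\hat w(u,w)=buv+\rho(u)w+\tilde\eta u\,e(w)$, and let $\delta_0=\min(\epsilon/4,1/8)$. Regarding $\bar u$ as a parameter, for every $q\ge2$,
$$\mathbb E_{\mathcal D_0,w}\sup_{|\bar u-\mathbb Eu_1|\le d^{-1/4}}|e(w)|^q\le C_qd^{-2q\delta_0}.$$

(ii) There is a plane rotation $R$, depending only on the initialization, such that $\|R-I\|_F=O_P(p^{-1/2})$ and $\|W^1-\hat WR^\top\|_F\to0$ in probability.

## 4 Main Results

**Linearized resolvent –** The extended resolvent of [1] is built from block averages over the values of $u$, which requires finitely many values. We use a linearization instead.

**Definition 4.1.** For $\operatorname{Re}\zeta>0$, let
$$A=\frac1{\sqrt p}\begin{pmatrix}0&\Phi\\-\Phi^\top&0\end{pmatrix},\qquad G=(\zeta+A)^{-1}.$$
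With $z=-\zeta^2\in\mathbb C\setminus\mathbb R_+$, the diagonal blocks of $G$ are $\zeta(\Phi\Phi^\top/p-z)^{-1}$ and $\zeta(\Phi^\top\Phi/p-z)^{-1}$.

The rows of $A$ are indexed by $n+p$ *nodes* $\xi_i$ of two types: samples $x\in\mathcal X_1=\mathbb R^d$ and neurons $(u,w)\in\mathcal X_2=\operatorname{supp}\pi\times\mathbb S^{d-1}$.

- The measure $\mu$ is $\alpha\,\mathcal N(0,I_d)$ on $\mathcal X_1$ and $\pi\otimes{\rm Unif}$ on $\mathcal X_2$. We write $\langle f,f'\rangle=\int ff'd\mu$.
- A function $f$ gives the vector $\hat f=(f(\xi_i)/\sqrt p)_i$. We extend $y$ by zero on $\mathcal X_2$.
- The *slow variable* $\omega$ of a node is $\kappa$ for a sample and $u$ for a neuron. It ranges over the disjoint union $\mathbb R\sqcup\operatorname{supp}\pi$. We write $\mathbb E_\omega$ for the average over a fresh node $\xi$ with slow variable $\omega$.

Kernels on $\mathcal X_1\times\mathcal X_2$ are extended antisymmetrically, and by zero on pairs of the same type. We use
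$$k(x,(u,w))=\sigma(\hat w(u,w)\cdot x),\qquad k^0(x,(u,w))=\sigma(bu\kappa+\rho(u)\,w\cdot x_\perp).$$

**Definition 4.2 (Deterministic equivalent).** Let
$$\mathcal Af(\xi)=\sqrt p\int k(\xi,\xi')f(\xi')\,\mu(d\xi'),\qquad \chi_\xi=k^0(\xi,\cdot)-\mathbb E_\omega k^0(\xi,\cdot).$$
Let $S$ be the function of the slow variable obtained by iterating
$$S=\zeta+\Gamma[S],\qquad \Gamma[S](\omega)=\mathbb E_\omega\big\langle\chi_\xi,(S+\mathcal A)^{-1}\chi_\xi\big\rangle\tag{1}$$
from $S\equiv\zeta$. The deterministic equivalent is $\mathcal G=(S+\mathcal A)^{-1}$.

By Lemma B.2 the iteration converges, and for $\zeta>0$ its limit is the unique bounded positive solution. The operator $\mathcal G$ depends on $\mathcal D_0$ and on the scalar $\bar u$. It does not depend on $\mathcal D_1$ or on the individual neurons.

**Theorem 4.3 (Deterministic equivalent).** Fix $\operatorname{Re}\zeta>0$. Let $f,f'$ be deterministic real functions, possibly depending on $d$, that are bounded in $L^8(\mu)$. On $\mathcal X_1$, assume they are locally Lipschitz with gradients at most $C(1+|s|)^C$. Then, in probability,
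$$\text{(i)}\ \ \max_{i,j}\Big|G_{ij}-\frac{\mathbf 1_{i=j}}{S(\omega_i)}\Big|\to0,\qquad\qquad\text{(ii)}\ \ \hat f'^\top G\hat f-\langle f',\mathcal Gf\rangle\to0 .$$

The labels, the indicators of sets of values of $u$, and the overlaps $\sqrt d\,U^\top w$ are all allowed in (ii). These are the directions tracked by the equivalent of [1].

**Spectrum –** Every sequence obeying Assumption 2.2 has a subsequence of the following kind. Non-integer exponents correspond to $\gamma=0$.

**Assumption 4.4.** The ratio $\alpha$ converges, and we keep the same letter for its limit. For an integer $\ell\ge1$, $p/d^{\ell-1}\to\infty$ and $\ell!\,p/d^\ell\to\gamma\in[0,\infty)$.

Let $\nu$ be the measure on slow variables equal to $\alpha\mathcal N(0,1)$ for samples and $\pi$ for neurons. With $H_m$ the orthonormal Hermite polynomials, let
$$c_m(\kappa,u)=\mathbb E[\sigma(bu\kappa+\rho(u)Z)H_m(Z)],$$
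extended antisymmetrically, and put $c_{>\ell}^2=\sum_{m>\ell}c_m^2$. Let $\mathcal C_m$ be the operator on $L^2(\nu)$ with kernel $c_m$.

**Theorem 4.5 (Stieltjes transform).** Under Assumption 4.4, $S$ converges in probability, locally uniformly in $\omega$, to the solution of
$$S_\star(\omega)=\zeta+\big\langle c_\ell(\omega,\cdot),(S_\star+\sqrt\gamma\,\mathcal C_\ell)^{-1}c_\ell(\omega,\cdot)\big\rangle_\nu+\int\frac{c_{>\ell}^2(\omega,\omega')}{S_\star(\omega')}\,\nu(d\omega'),\tag{2}$$
selected as in Definition 4.2. The spectral measure of $\Phi^\top\Phi/p$ converges weakly in probability. The Stieltjes transform of its limit at $z=-\zeta^2$ is $\zeta^{-1}\int\pi(du)/S_\star(u)$.

**Generalization –** From here to the end of Section 5, statements about the test error use $\zeta=\sqrt\lambda$.

**Theorem 4.6 (Generalization error).** For bounded functions $D$ of the slow variable, let $\mathcal BD(\omega)=\mathbb E_\omega\int D\,(\mathcal G\chi_\xi)^2d\mu$. Then $I-\mathcal B$ is invertible, and with $D=(I-\mathcal B)^{-1}(S^2\mathbf 1_{\mathcal X_1})$,
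$$\varepsilon_{\rm gen}-\frac1\alpha\int D\,(\mathcal Gy)^2d\mu\to0\quad\text{in probability.}$$

To pass to the limit in this formula, suppose $\sigma$ is odd and smooth. For $\theta\in\mathbb R^r$ with $|\theta|<1$, let $Z_\theta=\theta\cdot s+\sqrt{1-|\theta|^2}\,Z$, $P_0(\theta)=\mathbb E[g(s)\sigma''(Z_\theta)]$ and $P_1(\theta)=\mathbb E[\nabla g(s)\sigma'(Z_\theta)]$. Define
$$K(s;u,\theta)=\mathbb E_Z\,\sigma\big((1+\tilde\eta uP_0(\theta))Z_\theta+\tilde\eta uP_1(\theta)\cdot s\big),\qquad K_m(s;u)=\tfrac1{m!}\nabla_\theta^mK(s;u,0).$$
After a population gradient step, $K$ is the mean feature, given $s$, of a neuron with $U^\top w=\theta$.

For symmetric-tensor-valued $\Theta\in L^2(\pi)$, let $\mathcal K_m\Theta=\int K_m(\cdot;u)\cdot\Theta(u)\,\pi(du)$. This is an element of $L^2(\alpha\mathcal N(0,I_r))$. Let $\mathcal V_m$ be the closed span of the ranges of $\mathcal K_0,\dots,\mathcal K_{m-1}$, with $\mathcal V_0=\{0\}$.

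**Assumption 4.7 (Non-degeneracy).** Either $\gamma=0$, or for all $f\perp\mathcal V_\ell$ and $1\le j\le\ell/2$, the $j$-fold trace of $\mathcal K_\ell^*f$ lies in the closure of $\mathcal K_{\ell-2j}^*(\mathcal V_{\ell-2j}^\perp)$.

The condition is empty for $\ell=1$. For finitely supported $\pi$, it holds if the distinct entries of the $K_m(\cdot;u)$, for $m\le\ell-2$ and $u\in\operatorname{supp}\pi$, are linearly independent. Corollary 5.1 verifies it for infinite support and generic activations.

**Theorem 4.8 (Dimension-free error).** Let Assumptions 4.4 and 4.7 hold. Suppose that $\sigma$ is odd with bounded derivatives of all positive orders, and that $n_0/(p+d\sqrt p)\to\infty$. Let $f_\star$ attain
$$F_\star=\max_{f\perp\mathcal V_\ell}\ 2\langle g,f\rangle-\langle f,S_\star f\rangle-\gamma\int\frac{|\mathcal K_\ell^*f|^2}{S_\star}\,d\pi .\tag{3}$$
Let $\mathcal B_\star$ have kernel $\big[(S_\star+\sqrt\gamma\,\mathcal C_\ell)^{-1}c_\ell(\omega,\cdot)\big](\omega')^2+c_{>\ell}^2(\omega,\omega')/S_\star(\omega')^2$ with respect to $\nu$. Put $D_\star=(I-\mathcal B_\star)^{-1}(S_\star^2\mathbf 1_{\mathcal X_1})$. Then, in probability,
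$$\varepsilon_{\rm gen}\to\frac1\alpha\Big(\langle f_\star,D_\star f_\star\rangle+\gamma\int\frac{D_\star|\mathcal K_\ell^*f_\star|^2}{S_\star^2}\,d\pi\Big).$$

**Interpretation and proof sketch –** The resolvent acts like that of the population problem, with the regularization replaced by a value $S(\omega)$ that varies from node to node.

The main difficulty is that $\mathcal A$ has singular values on many diverging scales. We never separate these scales in the random matrix. Instead, we show that the conditional mean of $(G\hat f)_i$, given node $i$, solves the population equation up to a small residual. Since $\mathcal A$ is skew-adjoint, inverting $S+\mathcal A$ does not amplify the residual, whatever the size of $\mathcal A$. Samples and neurons are handled by the same argument, and no Gaussian equivalence is used.

## 5 Consequences of the Main Results

**The feature spectrum –** In (2), degrees below $\ell$ do not appear. Degree $\ell$ enters through $\mathcal C_\ell$, and higher degrees act as noise with a variance profile. Training affects the bulk only through the functions $c_m(\kappa,u)$, which are constant when $\tilde\eta=0$.

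**What one step learns –** In Theorem 4.8, $D_\star\ge0$ everywhere and $D_\star\ge\lambda$ on samples. Hence the error tends to zero exactly when $g\in\mathcal V_\ell$. For finitely supported $\pi$ this space is finite-dimensional, with dimension at most $\ell\,|\operatorname{supp}\pi|$ when $r=1$. Infinite support gives a much larger space. Write $s=(\kappa,s_\perp)$.

**Corollary 5.1.** Assume the hypotheses of Theorem 4.8 other than Assumption 4.7. Suppose that $\tilde\eta>0$, that $\pi$ has infinite support, and that all odd Hermite coefficients of $\sigma$ are nonzero, as for $\sigma=\operatorname{erf}$. Then Assumption 4.7 holds. The space $\mathcal V_\ell$ consists of the odd functions that are polynomials of degree less than $\ell$ in $s_\perp$, with arbitrary square-integrable coefficients in $\kappa$. Moreover,
$$c\,\operatorname{dist}(g,\mathcal V_\ell)^2\le\lim\varepsilon_{\rm gen}\le C\operatorname{dist}(g,\mathcal V_\ell)^2,$$
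where the distance is in Gaussian $L^2$ and $c,C>0$ depend only on $\ell,\alpha,\gamma,\lambda,\sigma,\pi,b$.

For example, $g(s)=s_1+H_9(s_1)s_2s_3$ has degree 11. It is learned with vanishing error when $n\asymp p\gg d^2$, and not when $n\asymp p=O(d^2)$.

## 6 Conclusions and Limitations

We have described the features produced by one maximal gradient step at all polynomial scalings, without a finite-support assumption on the second layer. Our limits hold in probability, whereas [1] states almost sure convergence. We assume Gaussian inputs, $n\asymp p$ and fixed $\lambda>0$. Theorem 4.8 needs odd smooth activations, non-degeneracy, and a first batch larger than that of [1] even when $\ell=1$. Theorems 4.3, 4.5 and 4.6 need none of these three conditions.

# Supplementary material

## A Structure of the Appendix

Appendix B collects tools, and Appendix C proves Lemma 3.1. Appendices D and E prove Theorems 4.3 and 4.6. Appendix F proves Theorems 4.5 and 4.8 and Corollary 5.1.

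## B Preliminaries

Constants $c,C$ do not depend on $d$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(d^{-q})$ for every $q$. We use Vitali's theorem and the following standard facts; see [21, 22] for the first two.

- **Concentration.** A 1-Lipschitz function of a standard Gaussian vector is sub-Gaussian about its mean with variance proxy $C$. On $\mathbb S^{d-1}$ the proxy is $C/d$. Also, w.o.p.,
$$\|X\|^2\le Cp,\qquad\|W^0\|^2\le Cp/d,\qquad\textstyle\sum_ju_j^2\le Cp.\tag{4}$$
- **Efron–Stein.** For a function $F$ of independent variables, $\operatorname{Var}F\le\sum_i\mathbb E(F-F_i)^2$ whenever $F_i$ does not depend on the $i$th variable.
- **Marcinkiewicz–Zygmund.** For $q\ge2$, the mean of $N$ i.i.d. centered Euclidean vectors has $L^q$ norm at most $C_qN^{-1/2}$ times that of one vector.
- **Gebelein.** If $V$ has orthonormal columns and $|w|=1$, then $|\operatorname{Cov}(f_1(V^\top x),f_2(w\cdot x))|\le|V^\top w|\,\|f_1\|_2\|f_2\|_2$.

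Call a function $\Lambda$ of the slow variable *admissible* if $c\le\Lambda\le C$ and it is $C$-Lipschitz on each type. In the proofs, $G=(\Lambda+A)^{-1}$ with $\Lambda=\operatorname{diag}\Lambda(\omega_i)$. We write $G^{(i)}$ for the resolvent with node $i$ deleted, padded with zeros, and $h_i$ for the $i$th row of $A$.

**Lemma B.1.** We have $\|G\|+\|GA\|\le C$ and
$$\|h\|_G^2:=h^\top Gh=|\Lambda^{1/2}Gh|^2=|\Lambda^{1/2}G^\top h|^2 .\tag{5}$$
The same holds for $G^{(i)}$, and for $(S+\mathcal A)^{-1}$ when $c\le S\le C$. Let $q_i=\|h_i\|^2_{G^{(i)}}$. For vectors $a,a'$, let $\phi=Ga$, $\phi^{(i)}=G^{(i)}a$ and $\phi'=G^\top a'$. Then
$$\frac1{G_{ii}}=\Lambda_i+q_i,\qquad\frac{\phi_i}{G_{ii}}=a_i-h_i^\top\phi^{(i)},\qquad\phi_j-\phi^{(i)}_j=\phi_i\,(G^{(i)}h_i)_j\quad(j\ne i),\tag{6}$$
$$a'^\top(G-G^{(i)})a=\frac{\phi_i\phi_i'}{G_{ii}},\qquad |Ge_i|^2+|G^\top e_i|^2\le CG_{ii}.\tag{7}$$
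If $j\neq i$ has the type of $i$, then $q_i\le C(1+|h_i-h_j|^2)$.

*Proof.* Antisymmetry gives $a^\top(\Lambda\pm A)a=a^\top\Lambda a$. This yields (5) and $\|G\|\le1/c$, and we have $GA=I-G\Lambda$. The identities in (6) and (7) are the Schur complement formulas, since column $i$ of $A$ is $-h_i$. The bound in (7) is (5) at $h=e_i$. Finally, $-h_j$ is a column of $A$ with node $i$ deleted, so $\|h_j\|_{G^{(i)}}\le C$. ∎

Since $\sigma$ is Lipschitz and $\rho$ is bounded, $|\chi|\le C(1+|w\cdot x_\perp|+|x|/\sqrt d)$. Hence
$$\sup_\omega\mathbb E_\omega\|\chi_\xi\|_8^8\le C.\tag{8}$$
Similarly, with the rest of the node fixed, $\omega\mapsto\chi_\xi$ is $C$-Lipschitz in mean square.

Write $\mathcal A=\begin{pmatrix}0&T\\-T^*&0\end{pmatrix}$ and $S=(S_1,S_2)$. The diagonal blocks of $(S+\mathcal A)^{-1}$ are
$$(S_1+TS_2^{-1}T^*)^{-1}\quad\text{and}\quad(S_2+T^*S_1^{-1}T)^{-1}.\tag{9}$$

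**Lemma B.2.** Let $\Lambda$ be admissible.

(i) The equation $S=\Lambda+\Gamma[S]$ has a unique bounded positive solution. It is admissible and is the limit of the iteration. If $c\le S'\le C$, then $\|S'-S\|_\infty\le C\|S'-\Lambda-\Gamma[S']\|_\infty$.

(ii) $S$ and $\mathcal G$ are Lipschitz functions of $\mathcal A$ in operator norm. Replacing $n$ by $n+1$ changes $S$ and $\langle y,\mathcal Gy\rangle$ by $O(1/n)$.

(iii) The iteration also converges for $\Lambda=\zeta$ with $\operatorname{Re}\zeta>0$. It converges for $\Lambda+t\psi$, with $\psi$ real, bounded and Lipschitz, and $t$ in a small complex disc. The limits $S$ and $\mathcal G$ are holomorphic in the parameter and locally bounded, uniformly in $d$.

Parts (i) and (iii) also hold for equation (2).

*Proof.* For $S\ge c$, (5) and (8) give $0\le\Gamma[S]\le C_0$, and $\Gamma[S]$ is $C$-Lipschitz in $\omega$. Suppose $e^{-t}S'\le S\le e^tS'$. Then the operators (9) for $S$ and $S'$ are within factors $e^{\pm t}$ as quadratic forms. Each $\chi_\xi$ is supported on one type, so $\Gamma[S]$ and $\Gamma[S']$ are within the same factors.

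The map $a\mapsto\log(\Lambda+e^a)$ has slope at most $C_0/(c+C_0)<1$ when $e^a\le C_0$. Thus $S\mapsto\Lambda+\Gamma[S]$ contracts the complete metric $\|\log S-\log S'\|_\infty$. This proves (i).

Part (ii) follows from (i) and the resolvent identity. For its second claim, changing $n$ multiplies the quadratic forms (9) by $1+O(1/n)$.

For (iii), $\operatorname{Re}S\ge c$ implies $\|(S+\mathcal A)^{-1}\|\le1/c$ and $\operatorname{Re}\Gamma[S]\ge0$. The iterates are therefore holomorphic and locally bounded, and Vitali's theorem applies. All these arguments apply to both terms of (2). ∎

## C Decoupling the Neurons

*Proof of Lemma 3.1.* Gaussian integration by parts in the directions orthogonal to $w$ gives
$$\mathbb E[f(x)\sigma'(w\cdot x)x]=w\,\mathbb E[f(x)\sigma'(w\cdot x)\,w\cdot x]+(I-ww^\top)\,\mathbb E[\nabla f(x)\sigma'(w\cdot x)].$$
Combining this with Gebelein's inequality, for unit vectors $w,w'$,
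$$\mathbb E[y\,\sigma'(w\cdot x)x]=\sigma_1v_0+O(|U^\top w|),$$
$$\mathbb E[\sigma(w'\cdot x)\sigma'(w\cdot x)x]=\sigma_0\sigma_2w+\sigma_1^2w'+O(|w\cdot w'|).\tag{10}$$

(i) We have $\|\bar\sigma-\sigma_0\|_2=O(d^{-1/2})$, so $\mathbb E[\bar\sigma(x)\sigma'(w\cdot x)x]=\sigma_0\sigma_2w+O(d^{-1/2})$. In every $L^q$, $|U^\top w|=O(d^{-1/2})$. By Marcinkiewicz–Zygmund, $\Psi-\mathbb E_{\mathcal D_0}\Psi=O(\sqrt{d/n_0})$ in every $L^q$. Since $\Psi$ is affine in $\bar u$, (i) follows.

(ii) We have $w_j^1=\hat w_j-\tilde\eta u_j\Delta_j$, where
$$\Delta_j=\frac1{n_0}\sum_{x\in\mathcal D_0}\tilde f(x)\sigma'(w_j\cdot x)x,\qquad\tilde f(x)=\frac1p\sum_iu_i\big(\sigma(w_i\cdot x)-\bar\sigma(x)\big).$$
Let $\bar w=p^{-1}\sum_iu_iw_i$. Given $x$ and the $u_i$, the summands of $\tilde f$ are independent and centered. So the fluctuation of $\Delta_j$ over $\mathcal D_0$ has mean square $O(d/(pn_0))$.

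By (10), $\mathbb E_{\mathcal D_0}\Delta_j-\sigma_1^2\bar w$ is an average of $p$ terms. Given $w_j$, those with $i\ne j$ are independent and centered, with mean square $O(1/d)$. The term $i=j$ is $O(|u_j|)$. Hence
$$\sum_j\mathbb E\,u_j^2|\Delta_j-\sigma_1^2\bar w|^2\le C\,(d/n_0+1/d+1/p)\to0 .$$

Next, $|\bar w|=O_P(p^{-1/2})$ and $v_0\cdot\bar w=O_P((pd)^{-1/2})$, so $|v_0-\sigma_1\bar w|=|v_0|+o_P(p^{-1/2})$. Let $R$ be the plane rotation taking $v$ to the direction of $v_0-\sigma_1\bar w$. Then $\|R-I\|_F=O_P(p^{-1/2})$ and $(R-I)v_0+\sigma_1\bar w=o_P(p^{-1/2})$. Now
$$R\hat w_j-w_j^1=\tilde\eta u_j(\Delta_j-\sigma_1^2\bar w)+\tilde\eta\sigma_1u_j\big[(R-I)v_0+\sigma_1\bar w\big]+\rho(u_j)(R-I)w_j+\tilde\eta u_j(R-I)e(w_j).$$
For each of the four terms, the sum of squares over $j$ is $o_P(1)$. For the third, use $\|W^0\|^2\|R-I\|_F^2=O_P(1/d)$. For the fourth, use (i). ∎

## D Deterministic Equivalent

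### D.1 The decoupled model

Until Section D.4 we condition on $\mathcal D_0$, replace $W^1$ by $\hat W$, and freeze $\bar u$ at a deterministic value within $d^{-1/4}$ of $\mathbb Eu_1$. The nodes are then independent and $A_{ij}=k(\xi_i,\xi_j)/\sqrt p$. By Lemma 3.1(i), Markov's inequality and Borel–Cantelli, we may assume $\|e\|_{L^q}\le C_qd^{-\delta_0}$ for all $q$. Gaussian maximal inequalities then give
$$M:=1+\max_i|h_i|^2,\qquad\|M\|_{L^q}\le C_q\log^2p .\tag{11}$$
By (8) and (11), complements of w.o.p. events contribute negligibly to the expectations below.

Define $\omega_{\max}$ by $\mathbb P(|Z|>\omega_{\max})=1/(p\log^6p)$. A Gaussian slow variable is *typical* if $|\omega|\le\omega_{\max}$. For compactly supported $\pi$, every $u\in\operatorname{supp}\pi$ is typical. For fixed $\delta\in(0,1]$ and $L\in\mathbb N$,
$$\text{w.o.p., every typical $\omega$ is within $\delta$ of the slow variables of $L$ nodes of its type.}\tag{12}$$
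Indeed, in the compact case each window has probability at least $c_\delta$. In the Gaussian case each window contains an interval of length $\delta/2$ inside $\{|\omega|\le\omega_{\max}-\delta/2\}$. Its expected count is thus at least $c_\delta e^{\delta\omega_{\max}/2}/\log^6p$, which exceeds every power of $\log p$. Chernoff's bound on a grid of windows gives (12).

Let $h^0_\xi$ be the vector sampled from $k^0(\xi,\cdot)$, and let $m_\omega=\mathbb E_\omega h_\xi^0$. Thus $\hat\chi_\xi=h^0_\xi-m_\omega$. On the event (4), the Lipschitz property of $\sigma$ gives:

- **(a)** Under $\mathbb E_\omega$, every 1-Lipschitz function of $h_\xi^0$ is sub-Gaussian with proxy $C/d$.
- **(b)** The map $\omega\mapsto h^0_\xi$ is $C$-Lipschitz.
- **(c)** $\mathbb E_\omega|\hat\chi_\xi|^2\le C$.

These use only the part of (4) that concerns nodes of the type opposite to $\xi$. Moreover $|k-k^0|\le C(|\kappa\,w\cdot v|+|u\,e(w)\cdot x|)$, so moment bounds give:

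- **(d)** $|h_i-h^0_{\xi_i}|\le d^{-\delta_0/2}$ w.o.p. This also holds conditionally on $\omega_i$, uniformly over typical values.

### D.2 Concentration of the diagonal

Let $Q(\omega)=\mathbb E_\omega\|\hat\chi_\xi\|_G^2$, $Q_j(\omega)=\mathbb E_\omega\|\hat\chi_\xi\|^2_{G^{(j)}}$ and $\bar Q=\mathbb EQ$. Then $0\le\bar Q\le C$, and $Q_j$ does not depend on $\xi_j$.

**Lemma D.1.** We have $\sup_{j,\omega}\mathbb E(Q_j(\omega)-\bar Q(\omega))^2\to0$. Also, $\max_j\sup_{\omega\text{ typical}}|Q_j(\omega)-\bar Q(\omega)|\to0$ in probability.

*Proof.* By (7),
$$Q-Q_j=\mathbb E_\omega\big[(G\hat\chi_\xi)_j(G^\top\hat\chi_\xi)_j\big]/G_{jj}.$$
On the event (4), property (a) gives $\mathbb E_\omega(a^\top\hat\chi_\xi)^2\le C|a|^2/d$ for every $a$. The bound in (7) then gives $|Q-Q_j|\le C/d$. By (c) and $1/G_{jj}\le CM$, we also have $\sum_j|Q-Q_j|\le CM$.

Efron–Stein yields $\operatorname{Var}Q(\omega)\le C\log^2p/d$, which proves the first claim. For the second, apply Chebyshev's inequality on a $\delta$-grid of $O(\sqrt{\log p}/\delta)$ typical points. Then use that $\bar Q$ is $C$-Lipschitz, as is $Q$ on the event (4). ∎

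**Lemma D.2.** Fix $\delta>0$, and let $a$ be a vector depending only on nodes other than $i$. Conditionally on $\omega_i=\omega$, uniformly in typical $\omega$ and in $a$, w.o.p.
$$|q_i-Q_i(\omega)|\le\delta,\qquad|h_i^\top G^{(i)}a|\le\delta|a| .$$

*Proof.* We first show that the conditional mean $m_\omega$ is negligible. By (12), choose a set $\mathcal J\not\ni i$ of $L=\lceil\delta^{-2}\rceil$ nodes of the same type with $|\omega_j-\omega|\le\delta$. The choice uses only slow variables.

The vector $\bar h=L^{-1}\sum_{j\in\mathcal J}h_j$ is the image of $-\mathbf 1_{\mathcal J}/L$ under $A$ with node $i$ deleted. Lemma B.1 gives $\|\bar h\|_{G^{(i)}}\le CL^{-1/2}$.

Given the slow variables and the nodes of the opposite type, the vectors $\hat\chi_{\xi_j}$, $j\in\mathcal J$, are independent and centered. By (c), the norm of their average has mean at most $CL^{-1/2}$. By (a), applied to each of the $L$ nodes in turn, this norm is at most $C\delta$ w.o.p. Together with (b) and (d), this gives $|\bar h-m_\omega|\le C\delta$. Therefore $\|m_\omega\|_{G^{(i)}}\le C\delta$.

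By (d), $h_i=m_\omega+\hat\chi_{\xi_i}+o(1)$. By (a), $\|\hat\chi_{\xi_i}\|_{G^{(i)}}$ is w.o.p. within $\delta$ of $Q_i(\omega)^{1/2}\le C$. This gives $|q_i-Q_i(\omega)|\le C\delta$.

Finally, (5) gives $|G^{(i)\top}m_\omega|\le C\delta$, and (a) gives $|\hat\chi_{\xi_i}^\top G^{(i)}a|\le\delta|a|$ w.o.p. Rescaling $\delta$ finishes the proof. ∎

### D.3 Bilinear forms and the self-consistent equation

**Lemma D.3.** Let $S'=\Lambda+\bar Q$. Uniformly over $\|f\|_8,\|f'\|_8\le1$,
$$\operatorname{Var}(\hat f'^\top G\hat f)\to0,\qquad\mathbb E\,\hat f'^\top G\hat f-\langle f',(S'+\mathcal A)^{-1}f\rangle\to0 .$$

*Proof.* Let $\phi=G\hat f$, $\phi^{(i)}=G^{(i)}\hat f$ and $\phi'=G^\top\hat f'$. Note that $\mathbb E|\hat f|^8\le C$ and $\mathbb E\max_i\hat f_i^4\le C/p$. Fix $\delta>0$.

*Variance.* By Efron–Stein and (7), the variance is at most $\sum_i\mathbb E(\phi_i\phi_i'/G_{ii})^2$. Call $i$ good if $|h_i^\top\phi^{(i)}|\le\delta|\hat f|$. By (6), the good indices contribute at most
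$$2\,\mathbb E\big[(\max_i\hat f_i^2+\delta^2|\hat f|^2)|\phi'|^2\big]\le C(p^{-1/2}+\delta^2).$$
By (7), each other index contributes at most $C|\hat f|^2|\hat f'|^2$. By Lemma D.2, w.o.p. only atypical indices fail to be good, so their number tends to zero in $L^2$. Cauchy–Schwarz completes the variance bound.

*Mean.* Define
$$\bar\phi(\xi)=\sqrt p\,\mathbb E[\phi_j\mid\xi_j=\xi],\qquad\tilde\phi(\xi)=\sqrt p\,\mathbb E[\phi^{(i)}_j\mid\xi_j=\xi],$$
where $i$ has the type opposite to $j$. By exchangeability, these do not depend on the choice of indices, and $\mathbb E\hat f'^\top G\hat f=\langle f',\bar\phi\rangle$.

Take the expectation given $\xi_i$ in $(\Lambda_i+q_i)\phi_i=\hat f_i-h_i^\top\phi^{(i)}$. Since $\phi^{(i)}$ is independent of $\xi_i$, we obtain the exact identity
$$S'\bar\phi+\mathcal A\tilde\phi=f-\beta,\qquad\beta(\xi)=\sqrt p\,\mathbb E\big[(q_i-\bar Q(\omega))\phi_i\mid\xi_i=\xi\big].\tag{13}$$
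The last identity in (6), together with (5), exchangeability and (11), gives
$$\|\bar\phi-\tilde\phi\|_2^2\le C\max_i\mathbb E[q_i\phi_i^2]\le\frac Cp\,\mathbb E[M|\hat f|^2]\to0 .$$

To bound $\beta$, let $\mathcal Z$ be the set of $\xi$ that are atypical or satisfy $\mathbb E[(q_i-Q_i(\omega))^2\mid\xi_i=\xi]>2\delta^2$. Lemma D.2 and Markov's inequality give $p\,\mu(\mathcal Z)\le C\log^{-6}p$. So the number $N$ of nodes in $\mathcal Z$ has $\|N\|_{L^2}\le C\log^{-3}p$.

Outside $\mathcal Z$, Lemma D.1 gives $\mathbb E[(q_i-\bar Q(\omega))^2\mid\xi_i=\xi]\le5\delta^2$ for large $d$. By Cauchy–Schwarz,
$$\int_{\mathcal Z^c}\beta^2d\mu\le5\delta^2\,\mathbb E|\phi|^2\le C\delta^2.$$
On $\mathcal Z$, we use $(q_i-\bar Q)^2\phi_i^2\le CM|\hat f|^2$, which follows from (6) and (7). Hölder's inequality gives
$$\int_{\mathcal Z}\beta^2d\mu\le C\,\mathbb E[M|\hat f|^2N]\le C/\log p .$$

Thus (13) reads $(S'+\mathcal A)\tilde\phi=f+o(1)$ in $L^2(\mu)$. Since $\|(S'+\mathcal A)^{-1}\|\le1/c$, the claim follows. ∎

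Apply Lemma D.3 with $f=f'=\chi_\xi$, and average using (8). This gives $\|\bar Q-\Gamma[S']\|_\infty\to0$, so $\|S'-S\|_\infty\to0$ by Lemma B.2(i). Statement (ii) of Theorem 4.3 follows.

With probability tending to one, all nodes are typical. Lemmas D.1 and D.2 then give $\max_i|1/G_{ii}-S(\omega_i)|\to0$. For $i\ne j$, (6) gives $G_{ij}=-G_{ii}h_i^\top G^{(i)}e_j$, which is uniformly small by Lemma D.2. This proves Theorem 4.3 in the decoupled model, for every admissible $\Lambda$.

### D.4 Proof of Theorem 4.3

*Unfreezing $\bar u$.* Changing $\bar u$ by at most $\delta/\sqrt p$ changes $A$ and $\mathcal A$ by $O_P(\delta)$ in Hilbert–Schmidt norm. By the resolvent identity and Lemma B.2(ii), both sides of (i) and (ii) change by $O_P(\delta)$. Since $\sqrt p(\bar u-\mathbb Eu_1)$ is tight, it suffices to apply the frozen result on a finite grid and let $\delta\to0$.

*Restoring $W^1$.* The inputs $x_i'=R^\top x_i$ are standard Gaussian and independent of the initialization and $\mathcal D_0$. So the result applies to the feature matrix $\sigma(XR\hat W^\top)$. By Lemma 3.1(ii),
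$$\mathbb E_X\|\Phi-\sigma(XR\hat W^\top)\|_F^2/p\le C\|W^1-\hat WR^\top\|_F^2=o_P(1).$$
Hence the two resolvents differ by $o_P(1)$ in norm. Also $\max_i|x_i-x_i'|=O_P(\sqrt{\log p/p})$. We may therefore replace $x_i'$ by $x_i$ in $S$, $f$ and $f'$.

*Complex $\zeta$.* The differences in (i) and (ii) are holomorphic in $\operatorname{Re}\zeta>0$ and locally bounded by $O_P(1)$, uniformly in $i,j$. They tend to zero for each $\zeta>0$. Vitali's theorem, applied along subsequences, extends this to the half-plane. ∎

## E Generalization Error

*Proof of Theorem 4.6.* Use $n+1$ samples, which is harmless by Lemma B.2(ii). Let $\phi=G\hat y$ with $\Lambda=\zeta=\sqrt\lambda$. The neuron block of $\sqrt p\,\phi$ is the ridge estimator. So, by (6), $\sqrt p\,\phi_i/G_{ii}$ is the leave-one-out residual of sample $i$, and
$$\varepsilon_{\rm gen}=\mathbb E_X\mathcal L,\qquad\mathcal L=\frac p{n+1}\sum_{i\text{ sample}}\frac{\phi_i^2}{G_{ii}^2}.$$

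*Limit of $\mathcal L$.* Work first in the decoupled model, and let $\psi=S^2\mathbf 1_{\mathcal X_1}$. By Theorem 4.3(i), $\mathcal L=\alpha^{-1}\sum_i\psi(\omega_i)\phi_i^2+o_P(1)$. For small real $t$, put
$$\hat F(t)=\hat y^\top(\zeta+t\psi+A)^{-1}\hat y,\qquad F(t)=\langle y,(S_t+\mathcal A)^{-1}y\rangle,$$
where $S_t=\zeta+t\psi+\Gamma[S_t]$.

The sample block of the first inverse is $(\zeta+t\psi+\Phi\Phi^\top/(p\zeta))^{-1}$. Hence $\hat F$ is convex, with $\hat F'(0)=-\sum_i\psi(\omega_i)\phi_i^2$. Section D.3 gives $\hat F(t)-F(t)\to0$ for each $t$, and $F''$ is uniformly bounded near zero by Lemma B.2(iii). Comparing difference quotients yields $\mathcal L=-F'(0)/\alpha+o_P(1)$.

Let $J=1$ on $\mathcal X_1$ and $J=-1$ on $\mathcal X_2$. Then $\mathcal G^\top=J\mathcal GJ$, $Jy=y$ and $J\chi_\xi=-J(\xi)\chi_\xi$. Put $D=J\,\partial_tS_t|_{t=0}$. Differentiating $F$ and the fixed-point equation gives
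$$F'(0)=-\int D(\mathcal Gy)^2d\mu,\qquad D=\psi+\mathcal BD .\tag{14}$$
The operator $\mathcal B$ preserves positivity, and (5) gives $\mathcal BS=\Gamma[S]=S-\zeta\le(1-c)S$. So $\mathcal B$ is a strict contraction for the norm $\|\cdot/S\|_\infty$, and $D$ is as stated.

The formula is Lipschitz in $\mathcal A$. The statistic $\mathcal L$ is Lipschitz in $(A,\hat y)$ as long as $|\hat y|$ and the $1/G_{ii}$ are bounded. The argument of Section D.4 therefore transfers the limit of $\mathcal L$ to the trained network.

*Uniform integrability.* It remains to prove $\mathbb E_X\mathcal L^2=O_P(1)$. We have $\mathcal L\le C|\hat y|^2\max_iG_{ii}^{-2}$, with the maximum over samples. Let $W'=W^1(I-vv^\top)$. The last claim of Lemma B.1 gives
$$G_{ii}^{-1/2}\le C\Big(1+\frac{|W^1v|}{\sqrt p}\min_{j\ne i}|\kappa_i-\kappa_j|+\max_j\frac{|W'x_j|}{\sqrt p}\Big).$$
Lemma 3.1 gives $\|W^1\|_F=O_P(\sqrt p)$ and $\|W'\|=O_P(\sqrt p\,d^{-\delta_0})$. By Gaussian concentration, all moments in $X$ of the last maximum are $O_P(1)$.

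By (12), w.o.p. $\min_{j\ne i}|\kappa_i-\kappa_j|\le1+(|\kappa_i|-\omega_{\max})_+$ for all $i$. Finally, $\sum_i\mathbb E(|\kappa_i|-\omega_{\max})_+^q\to0$ for every $q\geq1$. Thus $\mathbb E_X\mathcal L^2=O_P(1)$. ∎

## F Dimension-free Limits

Estimates that hold in probability over $\mathcal D_0$ and $\bar u$ are used along subsequences on which they hold almost surely.

### F.1 Proof of Theorem 4.5

We allow admissible $\Lambda$ that converge locally uniformly. The functions $S$ are uniformly bounded and Lipschitz, so along a subsequence they converge locally uniformly to some $S_\infty$.

*Approximating the kernel.* Choose coordinates with $v=e_1$. For $\mathcal I\subset\{2,\dots,d\}$, let $Y_{\mathcal I}(x)=\prod_{i\in\mathcal I}x_i$, and let $Y'_{\mathcal I}(w)$ be $\prod_{i\in\mathcal I}w_i$ normalized in $L^2$. Both families are orthonormal. With $N_m=\binom{d-1}m$, put
$$Z_m=N_m^{-1/2}\sum_{|\mathcal I|=m}Y_{\mathcal I}(x)Y'_{\mathcal I}(w).$$
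Both $Z_m$ and $H_m(w\cdot x)$ have unit norm. Since $\mathbb E_x[H_m(w\cdot x)Y_{\mathcal I}]=\sqrt{m!}\prod_{i\in\mathcal I}w_i$ for $|\mathcal I|=m$,
$$\mathbb E[H_m(w\cdot x)Z_m]=\Big(\frac{m!\,N_m}{d(d+2)\cdots(d+2m-2)}\Big)^{1/2}\to1 .$$

The variable $w\cdot x_\perp/\sqrt{1-w_1^2}$ is standard normal and independent of $(\kappa,u)$. It differs from $w\cdot x_\perp$ and from $w\cdot x$ by $o(1)$ in every $L^q$. Expand in its Hermite polynomials and set $k^\flat=\sum_{m\le m_0}c_mZ_m$. Then $\|k-k^\flat\|_2$ and $\|k^0-k^\flat\|_2$ vanish as $d\to\infty$ and then $m_0\to\infty$.

Define $\mathcal A^\flat$, $\chi^\flat$, $\Gamma^\flat$ and $\mathcal G^\flat=(S+\mathcal A^\flat)^{-1}$ from $k^\flat$. Centering reduces second moments, so $\int\chi^\flat_\xi\otimes\chi^\flat_\xi\,d\mu\preceq\mathcal A^\flat\mathcal A^{\flat*}/p$. Therefore
$$\int\|(\mathcal A-\mathcal A^\flat)\mathcal G^\flat\chi^\flat_\xi\|^2d\mu\le\frac1p\|\mathcal A-\mathcal A^\flat\|_{\rm HS}^2\,\|\mathcal G^\flat\mathcal A^\flat\|^2\le C\|k-k^\flat\|_2^2 .$$
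The resolvent identity now gives
$$\|\Gamma[S]-\Gamma^\flat[S]\|_{L^1(\nu)}\le C\|k-k^\flat\|_2+C\|k^0-k^\flat\|_2.$$

*Degree by degree.* Consider the functions of the slow variable multiplied by $Y_{\mathcal I}$ on samples and by $Y'_{\mathcal I}$ on neurons. They form an invariant subspace of $S+\mathcal A^\flat$, on which $\mathcal A^\flat$ acts as $\sqrt{p/N_m}\,\mathcal C_m$ with $m=|\mathcal I|$. Hence
$$\Gamma^\flat[S](\omega)=\sum_{m=1}^{m_0}\big\langle c_m(\omega,\cdot),(S+\sqrt{p/N_m}\,\mathcal C_m)^{-1}c_m(\omega,\cdot)\big\rangle_\nu .$$
For $m>\ell$ the inverse converges strongly to $1/S_\infty$. For $m=\ell$ it converges strongly to $(S_\infty+\sqrt\gamma\,\mathcal C_\ell)^{-1}$.

For $m<\ell$ we have $p/N_m\to\infty$, so by Lemma B.1 the inverse tends strongly to zero on the closure of the range of $\mathcal C_m$. For almost every $\omega$, $c_m(\omega,\cdot)$ lies in this closure, because it is orthogonal to $\ker\mathcal C_m$.

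By dominated convergence, $S_\infty$ solves (2) almost everywhere, with $\lim\Lambda$ in place of $\zeta$. By continuity it does so everywhere, and Lemma B.2 gives $S_\infty=S_\star$. Vitali's theorem covers complex $\zeta$.

Averaging Theorem 4.3(i) over neurons gives the Stieltjes transform. The spectral measures are tight because $\|\Phi\|_F^2/p^2=O_P(1)$. ∎

### F.2 Proof of Theorem 4.8

Fix a small real $t$, and write $S=S_t$ and $S_\star$ for its limit from Section F.1. By (9),
$$F(t)=\max_f\big\{2\langle y,f\rangle-\langle f,S_1f\rangle-\langle T^*f,S_2^{-1}T^*f\rangle\big\}=\min_a\big\{\langle y-Ta,S_1^{-1}(y-Ta)\rangle+\langle a,S_2a\rangle\big\}.\tag{15}$$
We show that $F(t)$ tends to the value $F_\star(t)$ of (3).

As $\sigma$ is odd, $\bar\sigma=0$. Let $\theta=U^\top w$ and $\Delta=\Psi-\mathbb E_{\mathcal D_0}\Psi$. Integration by parts gives
$$\hat w=w^\infty+\tilde\eta u\Delta,\qquad w^\infty=(1+\tilde\eta uP_0(\theta))w+\tilde\eta u\,UP_1(\theta).$$
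The vector $\tau=\sqrt d\,\theta$ converges to $\mathcal N(0,I_r)$ with all moments. Let ${\rm He}_m(\tau)$ be the Hermite tensor with leading term $\tau^{\otimes m}$. Then $\mathbb E(\Theta\cdot{\rm He}_m(\tau))^2\to m!|\Theta|^2$ for symmetric $\Theta$.

*Lower bound.* Since $\sigma'$ and $\sigma''$ are bounded, $\mathbb E[\sigma(\hat w\cdot x)\mid s]$ is a Lipschitz $L^2$-valued function of $U^\top\hat w$ and $|(I-UU^\top)\hat w|^2$. In $L^2$, the projection of $\Delta$ on a fixed unit vector is $O(n_0^{-1/2})$, and $|\Delta|^2=O(d/n_0)$. By the assumption on $n_0$, for fixed $f=f(s)$,
$$T^*f=\sqrt p\,\langle f,K(\cdot;u,\theta)\rangle+o(1)\quad\text{in }L^2 .$$
Taylor's formula applies on $|\theta|\le1/2$, whose complement has exponentially small probability. For $f\perp\mathcal V_m$ it gives
$$T^*f=(p/d^m)^{1/2}\big[\mathcal K_m^*f\cdot\tau^{\otimes m}+o(1)\big]+o(1).\tag{16}$$

In the maximum in (15), take $f=f_\star+\sum_{m<\ell}(d^m/p)^{1/2}f_m$ with fixed $f_m\perp\mathcal V_m$. Then $f\to f_\star$. The difference $\Theta\cdot({\rm He}_\ell(\tau)-\tau^{\otimes\ell})$ is a linear combination of the terms $(\operatorname{tr}^j\Theta)\cdot\tau^{\otimes(\ell-2j)}$ with $j\ge1$. By Assumption 4.7 and (16), the $f_m$ can be chosen so that $T^*f$ is asymptotically as close as we wish to $\sqrt{\gamma/\ell!}\;\mathcal K_\ell^*f_\star\cdot{\rm He}_\ell(\tau)$. Hence $\liminf F(t)\ge F_\star(t)$.

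*Upper bound.* Write $w=U\theta+\sqrt{1-|\theta|^2}\,w'$. Here $w'$ is uniform on the unit sphere orthogonal to $U$. It is independent of $\theta$, whose density is $p_d\propto(1-|\theta|^2)^{(d-r-2)/2}$. For bounded $\Theta$, follow Rodrigues' formula and set
$$a_\Theta=\frac{\Theta(u)\cdot(-\nabla)^mp_d(\theta)}{\sqrt{d^m\,m!}\;p_d(\theta)}=\frac{\Theta(u)\cdot{\rm He}_m(\tau)}{\sqrt{m!}}+o(1)\quad\text{in }L^2 .$$
For large $d$, integration by parts has no boundary terms and gives
$$Ta_\Theta=\Big(\frac p{d^m\,m!}\Big)^{1/2}\,\mathbb E_{u,w}\big[\Theta(u)\cdot\nabla_\theta^m\sigma(\hat w\cdot x)\big].$$

Each $\theta$-derivative of $\Delta$ is a mean of $n_0$ centered vectors, so it is $O(\sqrt{d/n_0})$ in every $L^q$. The negative powers of $1-|\theta|^2$ that arise have bounded moments. By the chain rule and Hölder's inequality, replacing $\hat w$ by $w^\infty$ changes the expectation by $o(1)$ in $L^2$.

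Now $\nabla_\theta^m\sigma(w^\infty\cdot x)$ is a fixed continuous function of $(\theta,u,s,w'\cdot x)$, polynomially bounded up to such powers. We have $\theta\to0$. Given $x$, the variable $w'\cdot x$ is $|(I-UU^\top)x|$ times a coordinate of a uniform unit vector, so it is asymptotically standard normal with all moments. Therefore
$$Ta_\Theta=(m!\,p/d^m)^{1/2}\big[\mathcal K_m\Theta+o(1)\big]\quad\text{in }L^2.\tag{17}$$

Let $\Theta_\star=\sqrt\gamma\,\mathcal K_\ell^*f_\star/S_\star$. Optimality in (3) says that $g-S_\star f_\star-\sqrt\gamma\,\mathcal K_\ell\Theta_\star\in\mathcal V_\ell$. By (17) with $m<\ell$, any element of $\mathcal V_\ell$ is approximated to any accuracy by $Ta$ with $\|a\|_2\to0$. Add the function $a_\Theta$ with $m=\ell$ and $\Theta$ a bounded approximation of $\Theta_\star$. The minimum in (15) then gives
$$\limsup F(t)\le\langle f_\star,S_\star f_\star\rangle+\int S_\star|\Theta_\star|^2d\pi=F_\star(t).$$

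*Conclusion.* Since $F''$ is uniformly bounded, $F'(0)\to F_\star'(0)$. Differentiating (2) as in (14) gives $J\partial_tS_\star=D_\star$ at $t=0$. Here $I-\mathcal B_\star$ is invertible because $\mathcal B_\star S_\star=S_\star-\zeta$. Differentiating (3) at its maximizer gives
$$-F_\star'(0)=\langle f_\star,D_\star f_\star\rangle+\gamma\int D_\star|\mathcal K_\ell^*f_\star|^2S_\star^{-2}\,d\pi.$$
Theorem 4.6 and (14) complete the proof. ∎

### F.3 Proof of Corollary 5.1

Oddness of $\sigma$ gives $P_0(0)=0$ and $\nabla P_1(0)=0$, and makes $K$ odd in $s$. Also $\tilde\eta P_1(0)\cdot s=b\kappa$ with $b\neq0$. Let $\tilde\sigma(t)=\mathbb E\sigma(t+Z)$. The chain rule gives
$$K_m(s;u)=\frac{\tilde\sigma^{(m)}(bu\kappa)}{m!}\,{\rm He}_m(s_\perp)+\big(\text{odd terms of degree less than $m$ in }s_\perp\big).\tag{18}$$

Let $\mathcal T_m:L^2(\pi)\to L^2(\mathcal N(0,1))$ have kernel $\tilde\sigma^{(m)}(bu\kappa)$. The function $\tilde\sigma^{(m)}$ is entire, and is bounded by a polynomial times $e^{(\operatorname{Im}t)^2/2}$. So the functions in the ranges of $\mathcal T_m$ and $\mathcal T_m^*$ extend analytically to a strip around $\mathbb R$. Both supports have an accumulation point, so such a function is zero in $L^2$ exactly when its Taylor coefficients at zero vanish.

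By assumption, $\tilde\sigma^{(m+j)}(0)\ne0$ exactly when $m+j$ is odd. The closures of the ranges of $\mathcal T_m$ and $\mathcal T_m^*$ are therefore the closed spans of the $\kappa^j$, respectively the $u^j$, with $m+j$ odd.

The first span is the space of all functions of parity $(-1)^{m+1}$. With (18), induction on $m$ identifies $\mathcal V_m$ as claimed.

For $f\perp\mathcal V_m$, (18) gives $\mathcal K_m^*f=(\alpha/m!)\,\mathcal T_m^*\,\mathbb E[f\,{\rm He}_m(s_\perp)\mid\kappa]$. This conditional expectation can be any square-integrable function of $\kappa$ with values in the symmetric tensors on $s_\perp$. The closure of the range of $\mathcal T_m^*$ depends only on the parity of $m$, so Assumption 4.7 holds.

Finally, the quadratic form in (3) is bounded above and below on $\mathcal V_\ell^\perp$. Thus $\|f_\star\|_2\asymp\operatorname{dist}(g,\mathcal V_\ell)$. Since $0\le D_\star\le C$, and $D_\star\ge\lambda$ on samples, Theorem 4.8 gives the two-sided bound. ∎
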